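\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sm}{\setminus}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\F}{\mathbb F}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ep}{\varepsilon}

\title{\sc Entropic quantoids and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ideal quantum secret sharing with pure states is governed by selfdual matroids. It is shown that no algorithm recognizes the selfdual matroids that admit an ideal scheme, where schemes are exact and finite-dimensional. Free expansions of entropic integer polyquantoids are proved to be limits of entropic polyquantoids, which answers a question of Mat\'u\v s. The limits cannot be avoided. There exist entropic integer polyquantoids $e_0,e_1$ and a noncomputable number $\beta$ such that, for positive integers $a,b$, the free expansion of $ae_0+be_1$ has an entropic positive multiple if and only if $b/a<\beta$. For schemes on qubits, undecidability persists in a family of matroids representable over the rationals. In this family, one additional qubit per share always suffices for long enough secrets.
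\end{abstract}

\section{Introduction}\label{S:intro}

A polymatroid $(N,h)$ is a normalized, nondecreasing and submodular function $h$ on the subsets of a finite set $N$. A \emph{polyquantoid} $(N,e)$ is normalized and submodular, and satisfies $e(I)=e(N\sm I)$ for $I\subseteq N$. A \emph{quantoid} is an integer polyquantoid whose values on singletons are at most one. The last two notions are due to Mat\'u\v s \cite{M12}.

A polymatroid is \emph{entropic} if it lists the Shannon entropies of the marginals of a distribution on a finite product set. A polyquantoid is \emph{entropic} if it lists the von Neumann entropies of the reductions $\rho_I$ of a pure state $\rho$ on a finite-dimensional space $\bigotimes_{i\in N}H_i$. Limits of entropic functions are \emph{almost entropic}. Logarithms are binary. A distribution is \emph{flat} if each marginal is uniform on its support, and a state is \emph{flat} if each reduction is a multiple of a projection.

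A polymatroid is \emph{linear} over a field $\F$ if $h(I)=\dim\sum_{i\in I}U_i$ for some subspaces $U_i$ of a vector space over $\F$. Equivalently, $h(I)$ is the dimension of the projection $C_I$ of a linear code $C\subseteq\bigoplus_{i\in N}V_i$.

The \emph{free expansions} of an integer polymatroid $(N,h)$ and of an integer polyquantoid $(N,e)$ are
\[
 h_\psi(K)=\min_{J\subseteq N}\big[h(J)+|K\sm\psi(J)|\big],\qquad
 e_\psi(K)=\min_{J\subseteq N}\big[e(J)+|K\vartriangle\psi(J)|\big].
\]
Here, the sets $\psi(i)$ are disjoint and have $h(i)$, resp.\ $e(i)$, elements, $\psi(J)$ is their union over $i\in J$, and $K\subseteq\psi(N)$. The first function is a matroid and the second a quantoid. Their values at $\psi(I)$ are $h(I)$ and $e(I)$ \cite[Section~5]{M12}.

By \cite[Theorem~3]{M12}, an ideal quantum secret sharing scheme with a pure state gives rise to a selfdual matroid. This work shows that the necessary condition cannot be refined to a decidable characterization. The examples are free expansions of polyquantoids on one fixed ground set.

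Section~\ref{S:exp} proves that free expansions preserve almost entropic polyquantoids, see Theorem~\ref{T:limit}. This was left open in \cite{M12}. In Section~\ref{S:ideal}, ideal schemes are shown to be flat. Section~\ref{S:triple} assigns a selfdual matroid to an integer polymatroid so that ideal quantum schemes for the former yield flat distributions for the latter. Sections~\ref{S:act} and~\ref{S:complex} construct polymatroids with one parameter whose flat distributions encode actions of a group.

The main results are in Section~\ref{S:thr}. Theorem~\ref{T:qubits} presents matroids representable over $\Q$ that have ideal schemes on qubits exactly below a noncomputable threshold. Theorem~\ref{T:main} presents expansions of entropic polyquantoids where the same threshold governs ideal schemes of all dimensions. Corollary~\ref{C:size} gives a lower bound on share size that exceeds any computable function. Earlier work is discussed in Section~\ref{S:disc}.

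\section{Expansions}\label{S:exp}

The almost entropic polyquantoids on a given ground set form a closed convex cone \cite{Pip}. Typical projections, the gentle measurement lemma and the Fannes inequality are used below in their standard forms \cite{Wilde}.

\begin{lemma}\label{L:split}
Let $(N,e)$ be an almost entropic polyquantoid, $i\in N$, $S$ a nonempty finite set disjoint from $N$, and $t=e(i)/|S|$. The function
\[
 e'(I\cup K)=\min\big\{\,e(I)+t|K|,\ e(I\cup i)+t|S\sm K|\,\big\},\qquad I\subseteq N\sm i,\ K\subseteq S,
\]
is an almost entropic polyquantoid.
\end{lemma}

\begin{proof}
By continuity, $e$ can be assumed to be the entropy function of a pure state $\rho$. Let $P_J$ be the spectral projection of $\rho_J^{\otimes n}$ to the eigenvalues whose logarithms are within $n^{2/3}$ of $-ne(J)$. The range of $P_i$ embeds into $(\mathbb C^d)^{\otimes S}$ with $\log d=nt+o(n)$. Let $\omega$ be the normalization of $P_i\rho^{\otimes n}P_i$, and $\omega^U$ its rotation by a unitary $U$ of $(\mathbb C^d)^{\otimes S}$.

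All dimensions are $2^{O(n)}$, so a perturbation $o(1)$ in trace norm changes entropies by $o(n)$. The entropies of $\omega^U$ on $I$ and $I\cup S$ are thus $ne(I)+o(n)$ and $ne(I\cup i)+o(n)$. By subadditivity and the triangle inequality, its entropy on $I\cup K$ is at most $ne'(I\cup K)+o(n)$.

For the opposite bound, let
\[
 \sigma=P_IP_iP_{I\cup i}\,\rho_{I\cup i}^{\otimes n}\,P_{I\cup i}P_iP_I .
\]
This operator is within $o(1)$ of $\omega_{I\cup S}$ in trace norm. Its operator norm is at most $2^{-ne(I\cup i)+o(n)}$, and $\sigma_I\le P_I\rho_I^{\otimes n}P_I\le 2^{-ne(I)+o(n)}$.

Put $d_1=d^{|K|}$ and $d_2=d^{|S\sm K|}$, and let $F_K$ swap two copies of the systems in $K$. For Haar distributed $U$, the average of the conjugates of $F_K$ by $U\otimes U$ is
\[
 \frac{d_1(d_2^2-1)+d_2(d_1^2-1)F_S}{d_1^2d_2^2-1}.
\]
Therefore,
\[
 \mathbb E\,\tr\big(\sigma^U_{I\cup K}\big)^2\le d_1^{-1}\tr\sigma_I^2+d_2^{-1}\tr\sigma^2\le 2^{-ne'(I\cup K)+o(n)} .
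\]
By the Markov inequality, a single $U$ satisfies these bounds for all $I$ and $K$, up to a constant factor. The entropy of any state $\tau$ is at least $-\log\tr\tau^2$. Hence, the entropy function of $\omega^U$ is $ne'+o(n)$, and $e'$ belongs to the cone.
\end{proof}

\begin{theorem}\label{T:limit}
An integer polyquantoid is almost entropic if and only if its free expansion is almost entropic.
\end{theorem}

\begin{proof}
Let $e\ne0$. Elements with $e(i)=0$ do not affect the values of $e$ and can be merged with another element. Lemma~\ref{L:split} is applied to the remaining elements one by one, with $S=\psi(i)$ and $t=1$. Each step keeps the values on the other singletons, and the successive minima combine to $e_\psi$. The converse follows by merging the systems in each $\psi(i)$.
\end{proof}

\section{Ideal schemes}\label{S:ideal}

In this section, $(N,r)$ is a connected matroid of rank at least two. It is assumed to be \emph{selfdual}, which means that the complements of bases are bases. \emph{Its quantoid} is
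\[
 I\mapsto 2r(I)-|I|=r(I)+r(N\sm I)-r(N),\qquad I\subseteq N .
\]
Given a dealer $0\in N$, a set $I\subseteq N\sm 0$ is \emph{authorized} if $r(0\cup I)=r(I)$.

A \emph{scheme} is a state on a finite-dimensional space $\bigotimes_{i\in N}H_i$, pure or mixed, whose entropy function $e$ satisfies $e(0)>0$ and
\[
 e(0\cup I)-e(I)=\begin{cases}-e(0)&\text{if $I$ is authorized,}\\ \phantom{-}e(0)&\text{otherwise.}\end{cases}
\]
When $H_0$ purifies the secret, these conditions express exact recovery and exact secrecy \cite{Imai}. The scheme is \emph{ideal} if $e(i)\le e(0)$ for all $i$. This covers every perfect scheme whose shares have the dimension of the secret, by taking the secret maximally entangled with $H_0$.

\begin{lemma}\label{L:flat}
A state is an ideal scheme if and only if its entropy function is a positive multiple of the quantoid of $r$. In this case, the state is pure and flat. Moreover, the multiple is $\log d$, where $d\ge2$ is the common rank of the reductions to singletons.
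\end{lemma}

\begin{proof}
A positive multiple of the quantoid clearly satisfies the conditions. Conversely, let $\rho$ be an ideal scheme. The function $I\mapsto e(I)+\sum_{i\in I}e(i)$ is a polymatroid, by strong subadditivity and the triangle inequality. Adding $0$ increases it by zero on the authorized sets and by $2e(0)$ on the others. Every other element lies in a minimal authorized set because $r$ is connected. By \cite[Section~4]{M12}, this forces $e(i)\ge e(0)$, so $0$ is an ideal element of the polymatroid.

A polymatroid with an ideal element is a multiple of a matroid \cite[Theorem~2]{M12}. That matroid has the same circuits through $0$ as $r$. It equals $r$ by Lehman's theorem, which says that a connected matroid is determined by the circuits through one element \cite[Section~4.3]{Ox}. Thus, $e(I)=e(0)\,(2r(I)-|I|)$. In particular, $e(N)=0$, and $\rho$ is given by a unit vector $\Psi$.

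Restrict each $H_i$ to the support of $\rho_i$ and put $L_i=\log\rho_i$. For a basis $B$, the reductions to $B$ and $N\sm B$ are product states because their entropies are additive. By the Schmidt decomposition,
\[
 \sum_{i\in B}L_i\Psi=\sum_{i\in N\sm B}L_i\Psi .
\]
Any two elements $i,j$ lie in a circuit. Hence, some basis contains $i$, avoids $j$, and remains a basis when $i$ is replaced by $j$. Subtracting the two equations gives $L_i\Psi=L_j\Psi$.

For an independent pair, $\rho_{\{i,j\}}$ has full rank. Then $L_i\otimes1=1\otimes L_j$, so both operators are the same scalar. It follows that all $L_k$ equal this scalar, and each $\rho_k$ is maximally mixed in a common dimension $d$.

The inequality $\rho_{J\cup k}\le d\,\rho_J\otimes1$ holds for $k\notin J$, as is seen by averaging over the $d^2$ Weyl unitaries of $H_k$. Starting from a maximal independent subset of $I$, it gives $\rho_I\le d^{|I|-2r(I)}=2^{-e(I)}$. A state with entropy $e(I)$ and no eigenvalue above $2^{-e(I)}$ is a multiple of a projection.
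\end{proof}

The dealer is thus immaterial, and one can speak of an ideal scheme \emph{for the matroid}. The number $d$ is its \emph{dimension}. The scheme is \emph{on qubits} if $d$ is a power of two.

\begin{lemma}\label{L:css}
If $kr$ is linear over $\F_q$ for a positive integer $k$, then the matroid has an ideal stabilizer scheme of dimension $q^k$.
\end{lemma}

\begin{proof}
Let a code $C$ represent $kr$. The uniform superposition of its words is a stabilizer state. Its entropy on $I$ is $(\dim C_I+\dim C_{N\sm I}-\dim C)\log q$, which equals $(2r(I)-|I|)\log q^k$.
\end{proof}

\section{Tripling}\label{S:triple}

Let $(N,h)$ be an integer polymatroid that is positive on singletons, and let $N^\circ=(N\times\{1,2,3\})\cup\{*\}$. For $I\subseteq N^\circ$, put $f(I)=h(N)$ if $*\in I$. Otherwise, let $f(I)$ be the value of $h$ on the projection of $I$ to $N$. Then $f$ is a polymatroid and
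\[
 h^\circ(I)=f(I)+f(N^\circ\sm I)-f(N^\circ),\qquad I\subseteq N^\circ,
\]
is a polyquantoid. It coincides with $f$ on the singletons and on the sets avoiding~$*$. It vanishes only at $\emptyset$ and $N^\circ$.

The mapping $h\mapsto h^\circ$ is linear. If $h$ is entropic then so is $h^\circ$. To see this, repeat each random variable three times, view the distribution as a diagonal state, and purify it by the system $*$.

The function $g(I)=h^\circ(I)+\sum_{i\in I}h^\circ(i)$ is a polymatroid \cite[Theorem~1]{M12}. It agrees with $2h^\circ$ on singletons, so both can be expanded with the same $\psi$. Since
\[
 2h^\circ(J)+|K\vartriangle\psi(J)|=2\big[g(J)+|K\sm\psi(J)|\big]-|K|,
\]
the free expansion of $2h^\circ$ is $K\mapsto 2g_\psi(K)-|K|$. This function takes equal values on complementary sets and vanishes only at $\emptyset$ and $\psi(N^\circ)$. Hence, $g_\psi$ is a connected selfdual matroid, of rank at least four. It is denoted by $M(h)$. Its quantoid is the free expansion of $2h^\circ$.

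\begin{lemma}\label{L:linear}
Let $M(h)$ have $n$ elements and rank function $r$, and let $k$ be a positive integer. If $kh$ is linear over a field with more than $2^n$ elements, then so is $kr$.
\end{lemma}

\begin{proof}
The polymatroid $kf$ is linear, by repeating the subspaces and adding their sum. Represent it by a code whose $i$-th coordinate space has dimension $kf(i)$. The orthogonal code represents
\[
 I\mapsto k\Big[f(N^\circ\sm I)-f(N^\circ)+\sum_{i\in I}f(i)\Big].
\]
The sum of the two polymatroids is $kg$, which is thus represented by subspaces~$U_i$.

Choose $k$ vectors in $U_i$ for each element of $\psi(i)$. By Rado's theorem on independent transversals \cite[Section~11.2]{Ox}, the largest possible rank of the vectors chosen for a set $K$ is $\min_J[kg(J)+k|K\sm\psi(J)|]=kr(K)$. It is attained whenever a certain minor does not vanish. This minor is a nonzero polynomial of degree at most one in each coordinate of the chosen vectors. The product of these minors over all $K$ has degree at most $2^n$ in each variable, so it is nonzero for some choice.
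\end{proof}

\begin{lemma}\label{L:classical}
If $M(h)$ has an ideal scheme of dimension $d$, then $(2\log d)\,h$ is the entropy function of a flat distribution.
\end{lemma}

\begin{proof}
Merge the systems in each $\psi(i)$. By Lemma~\ref{L:flat}, this gives a flat pure state $\rho$ on $N^\circ$ with the entropy function $(2\log d)\,h^\circ$.

Let $A,B,C$ be the three copies of an element of $N$. The reductions to their nonempty unions have a common rank $R$. Let $\Pi_{AB}=R\rho_{AB}$, and so on, be the support projections, extended by identities to $ABC$. Both $\Pi_{AB}$ and $\Pi_{BC}$ dominate $\Pi_{ABC}$, and
\[
 \tr\Pi_{AB}\Pi_{BC}=R^2\tr\rho_B^2=R=\tr\Pi_{ABC}.
\]
The projections $\Pi_{AB}-\Pi_{ABC}$ and $\Pi_{BC}-\Pi_{ABC}$ are therefore orthogonal, whence $\Pi_{AB}\Pi_{BC}=\Pi_{ABC}$. The same holds after permuting $A,B,C$. In particular, $\Pi_{AB}$ and $\Pi_{AC}$ commute.

Expand $\Pi_{AB}=\sum_kX_k\otimes Y_k$ in a Hermitian basis $Y_k$ of the operators on $B$. Let $\mathcal X_B$ be the span of the Hermitian operators $X_k$ on $A$, and define $\mathcal X_C$ likewise from $\Pi_{AC}$. The commutation implies that $\mathcal X_B$ commutes with $\mathcal X_C$. The equality $\Pi_{AC}=\tr_B(\Pi_{AB}\Pi_{BC})$ gives $\mathcal X_C\subseteq\mathcal X_B$, and the spans coincide by symmetry. Thus, all $X_k$ are diagonal in some orthonormal basis of $A$.

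A basis of $B$ is chosen in the same way, and $\rho_{AB}$ is diagonal in the product basis. As $AB$ and $B$ have equal entropies, the basis label of $B$ determines that of $A$ with probability one.

This applies to every element of $N$. Consequently, the reduction of $\rho$ to $N\times\{1\}$, in which all second copies are traced out, is diagonal in a product basis. Its diagonal is the desired distribution.
\end{proof}

\section{Balanced actions}\label{S:act}

A word in the generators of a group \emph{survives} if its image in some finite quotient is nontrivial. By Slobodskoi's theorem \cite{Slo}, in the form \cite[Theorem~2.1]{BW}, there exists a finitely presented group $G$ whose set of surviving words is recursively enumerable but not recursive. Let $g_1,\dots,g_m$ list its generators and their inverses. The weights $p(w)=(m+1)^{-|w|-1}$ of the words $w$ in these $m$ letters sum to one. Put
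\[
 \alpha=\sum_{w\text{ survives}}p(w).
\]
This number is not computable. Otherwise, given $w$, one could enumerate surviving words until the weight of those not yet listed is certified to be less than $p(w)$. Then $w$ would survive if and only if it had been listed. In particular, $\alpha$ is irrational and $0<\alpha<1$.

Let $\Gamma$ be the free product of $G$ with the free group on $x,y,z$. Write $[x,y]=xyx^{-1}y^{-1}$ and $z'=[x,y]^{-1}z^2$. Let $\Phi$ be the free group on the letters $g_1,\dots,g_m,x,y,s$, and $\ell=m+3$. Two homomorphisms $\sigma^0,\sigma^1\colon\Phi\to\Gamma^\ell$, with components $\sigma^\ep_j$, are defined by
\begin{align*}
 \sigma^0(g)&=(g,\dots,g,1,1), & \sigma^1(g)&=(g,\dots,g,1,1),\\
 \sigma^0(y)&=(y,\dots,y,1,1), & \sigma^1(y)&=(1,yg_1,\dots,yg_m,1,1),\\
 \sigma^0(s)&=(1,\dots,1,[x,y],z'), & \sigma^1(s)&=(1,\dots,1,z^2,1),
\end{align*}
where $g\in\{g_1,\dots,g_m,x\}$.

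An action of $\Gamma$ on a set $X$ is \emph{balanced} if the two actions of $\Phi$ on $X^\ell$, through $\sigma^0$ and $\sigma^1$, are isomorphic. For a linear representation, the isomorphism is required to be linear. Let $\theta\in[0,1]$ be rational.
\begin{itemize}
\item A \emph{$\theta$-action} is a balanced action on $q\ge2$ points that has a common fixed point and satisfies $|\Fix z|=1$ and $|\Fix z'|=q^\theta$.
\item A \emph{$\theta$-representation} is a balanced representation of finite dimension $k\ge1$ with $\Fix z=0$ and $\dim\Fix z'=\theta k$.
\end{itemize}

\begin{lemma}\label{L:upper}
If a $\theta$-action on an even number of points exists, then $\theta<\alpha$.
\end{lemma}

\begin{proof}
Let $\nu(n)$ be the exponent of two in a positive integer $n$, and
\[
 \lambda(\gamma)=1-\nu(|\Fix\gamma|)/\nu(q),\qquad\gamma\in\Gamma .
\]
This function is bounded, does not exceed one, and vanishes when $\gamma$ acts trivially. Numbers of fixed points multiply over the coordinates of $X^\ell$, so
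\[
 \sum_j\lambda(\sigma^0_j(\varphi))=\sum_j\lambda(\sigma^1_j(\varphi)),\qquad\varphi\in\Phi .
\]
The set $\Fix z^2$ consists of the fixed point of $z$ and its two-element orbits. Hence, $\lambda(z^2)=1$. Since $\lambda(z')=1-\theta$, the choice $\varphi=s$ gives $\lambda([x,y])=\theta$.

For a word $w$, the choice $\varphi=[x,yw]$ gives
\[
 (m+1)\,\lambda([x,yw])=\lambda([x,w])+\sum_{j=1}^m\lambda([x,yg_jw]).
\]
This is iterated from the empty word. The remainder after $n$ steps is of order $(m/(m+1))^n$, and therefore
\[
 \theta=\sum_wp(w)\,\lambda([x,w]).
\]
A word that does not survive acts trivially on a finite set and contributes zero. Thus, $\theta\le\alpha$, and equality is excluded because $\theta$ is rational.
\end{proof}

\begin{lemma}\label{L:lower}
(i) A $\theta$-representation over $\Q$ exists in every dimension $k\ge1$ such that $\theta k$ is an integer.

(ii) If $\theta<\alpha$, then a $\theta$-representation over the algebraic closure $\overline{\F}_2$ exists.
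\end{lemma}

\begin{proof}
(i) Let $G$, $x$ and $y$ act trivially. Let $z$ be diagonal with $\theta k$ entries $-1$ and the other entries $2$. Then $z'=z^2$, and exchanging the last two coordinates is the required isomorphism.

(ii) There is a finite quotient $Q$ of $G$ in which the nontrivial words have total weight greater than $\theta$. Let $\mu(\kappa)$ be the total weight of the words with the image $\kappa\in Q$. Sorting the words by their last letters,
\begin{equation}\label{E:mu}
 (m+1)\,\mu(\kappa)=\delta_{1,\kappa}+\sum_{j=1}^m\mu(\kappa g_j^{-1}),\qquad\kappa\in Q .
\end{equation}
This system is strictly diagonally dominant, so $\mu$ is its unique solution and is rational. Let $D$ be a common denominator.

For $\kappa\in Q$, let $V_\kappa$ be the regular representation of $Q$ over $\overline{\F}_2$, with $y$ acting as $\kappa$. Let $x$ act by a diagonal matrix with distinct nonzero entries, the same for all $\kappa$. Then $[x,y]$ is diagonal. It is the identity on $V_1$ and has no diagonal entry $1$ on $V_\kappa$ for $\kappa\ne1$.

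Let $V$ be the direct sum of $D\mu(\kappa)$ copies of each $V_\kappa$. Consider the first $m+1$ coordinates of $V^\ell$, on which $s$ acts trivially. Under $\sigma^0$, they decompose into $(m+1)D\mu(\kappa)$ copies of each $V_\kappa$. Under $\sigma^1$, the number of copies is $D$ times the right-hand side of \eqref{E:mu}. The two representations are thus isomorphic.

The proportion of diagonal entries of $[x,y]$ different from $1$ is $1-\mu(1)>\theta$. It can be made equal to $\theta$ by repeating $V$ and adding trivial summands, which preserves the isomorphism.

Let $z$ be diagonal. Where $[x,y]$ has an entry different from $1$, let $z$ have its square root. Elsewhere, let $z$ have any entry outside $\{0,1\}$. Then $\Fix z=0$, and $z'$ has the entry $1$ exactly where $[x,y]$ does not. The matrices $[x,y]\oplus z'$ and $z^2\oplus1$ have the same diagonals up to order. This provides the isomorphism on the last two coordinates.
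\end{proof}

\section{Polymatroids of a complex}\label{S:complex}

The next assertion encodes balanced actions on a ground set that does not depend on $\theta$. The difficulty is that all values of the rank function must be specified although the representation is unknown. It is resolved by a fine triangulation, on which small sets have known ranks, and by a truncation, which hides the ranks of large sets.

\begin{lemma}\label{L:complex}
There exist a finite set $N$ and set functions $h_\theta$ on $N$, $\theta\in[0,1]$, that are positive on singletons and have the following properties. Each value $h_\theta(I)$ is the minimum of $3\ell$ and an affine function of $\theta$ with integer coefficients. For rational $\theta$,

(i) if a $\theta$-representation of dimension $k$ over an infinite field exists, then $kh_\theta$ is linear over this field,

(ii) if $q\ge2$ is an integer and $(\log q)\,h_\theta$ is the entropy function of a flat distribution, then a $\theta$-action on $q$ points exists.
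\end{lemma}

A \emph{connection} on a connected simplicial complex assigns a fibre to each vertex and a bijection $\phi_{uv}=\phi_{vu}^{-1}$ between fibres to each oriented edge. The bijections must compose to the identity around every two-dimensional face. Transport along a path then depends only on its homotopy class, which gives the \emph{holonomy} action of the fundamental group on a fibre. Every action arises in this way. Connections with isomorphic holonomies differ only by bijections of the fibres. The same is true with vector spaces and linear maps.

\begin{proof}
\emph{The complex.} Let $\cY$ be a finite connected graph with the fundamental group $\Phi$. Take a finite two-dimensional simplicial complex with the fundamental group $\Gamma$. Attach to it the simplicial mapping cylinders of $2\ell$ maps from $\cY$ that induce $\sigma^\ep_j$, and of two loops that represent $z$ and $z'$. Prolong all the cylinders by disjoint product collars.

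The resulting complex $\cK$ has the fundamental group $\Gamma$. The collars end with copies $\cY^\ep_j$ of $\cY$ and with two circles. Further, let $\cL=\cY\times[0,1]$, with the ends $\cY^\ep=\cY\times\{\ep\}$. Let $\cT$ be obtained from the disjoint union of $\cK$ and $\cL$ by identifying each $\cY^\ep_j$ with $\cY^\ep$.

An open subset of $\cT$ is \emph{small} if its preimage is of one of two kinds. The first is a single contractible piece that avoids all $\cY^\ep_j$ and $\cY^\ep$. The second consists of $\ell+1$ pieces $O\times[0,\delta)$ in collars of $\cY^\ep,\cY^\ep_1,\dots,\cY^\ep_\ell$, for one $\ep$ and one contractible open set $O\subseteq\cY$. The small sets cover $\cT$.

Put $c=3\ell$. Triangulate $\cK$ and $\cL$ so that all the ends that are copies of $\cY$ carry the same triangulation. The images of the vertices and edges form a graph in $\cT$. By the Lebesgue number lemma, barycentric subdivisions ensure that each connected subgraph with at most $c$ vertices lies in a small set. They also ensure that such a subgraph lies in the collar of any of the two circles that it meets.

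Finally, for $\gamma\in\{z,z'\}$, glue to the corresponding circle a triangulated annulus whose other boundary $\Delta_\gamma$ has three edges. It is counted as a part of $\cK$ and $\cT$ from now on. Together with the collar, it forms an annulus $\cA_\gamma$. The cycle $\Delta_\gamma$ represents the conjugacy class of $\gamma$. Every connected subgraph with at most $c$ vertices now lies in a small set or in one of the annuli $\cA_\gamma$.

Let $N$ consist of the vertices and edges of $\cK$ and of $\cL$.

\emph{Ranks.} Given a $\theta$-representation on a space $V$ of dimension $k$, choose a linear connection on $\cK$ with this holonomy. The product of its restrictions to $\cY^\ep_1,\dots,\cY^\ep_\ell$ is a connection on $\cY^\ep$ with the fibres $V^\ell$. Since the representation is balanced, the holonomies for $\ep=0$ and $\ep=1$ are isomorphic. Hence, the two connections extend to a linear connection on $\cL$.

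Consider the linear code with the words $(\xi_i)_{i\in N}$ defined as follows. A vector $\xi_v$ is chosen in the fibre at each vertex $v$, subject to
\begin{equation}\label{E:ends}
 \xi_v=(\xi_{v_1},\dots,\xi_{v_\ell})\quad\text{if $v\in\cY^\ep$ has the copies $v_j\in\cY^\ep_j$.}
\end{equation}
There is thus one free vector for each vertex of $\cT$. For an edge $uv$, with a fixed orientation, put $\xi_{uv}=\xi_v-\phi_{uv}(\xi_u)$.

Let $D(I)$ be the dimension of the projection of the code to $I\subseteq N$. The elements of $I$ and the endpoints of its edges define a subgraph in $\cT$. The function $D$ is additive over the components of this subgraph. Assume therefore that the subgraph is connected and has $n$ vertices. Write $\theta_z=0$ and $\theta_{z'}=\theta$.

(a) If $n>c$, then $D(I)\ge ck$. Indeed, the edges of a spanning tree can be ordered so that each involves a new free vector, and then each adds at least $k$ to the dimension.

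(b) Let $n\le c$ and the subgraph lie in $\cA_\gamma$. If $I$ contains a vertex, then $D(I)=nk$. Otherwise, $nk-D(I)$ is the dimension of the space fixed by the holonomy of the subgraph. A simple cycle in an annulus is contractible or generates the fundamental group. Hence, $D(I)=(n-1)k$ if all cycles of the subgraph are contractible in $\cA_\gamma$, and $D(I)=(n-\theta_\gamma)k$ if not.

(c) In the remaining case, the subgraph lies in a small set. Transport inside each piece of the preimage identifies all fibres over the piece. Along $\cY^\ep$, the transport is the product of those along $\cY^\ep_j$, so the identifications can be chosen to respect \eqref{E:ends}. The maps $\phi_{uv}$ with $uv\in I$ become identities. The projection to $I$ is then given by $k$ disjoint copies of a system of scalar forms that depends only on $I$. Each form is a variable or a difference of two variables, so the rank of the system does not depend on the field. Thus, $D(I)/k$ is an integer determined by $I$.

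For any $I\subseteq N$, add over the components the value $c$ in case (a) and the above expressions for $D/k$ in cases (b) and (c). Let $h_\theta(I)$ be the minimum of this sum and $c$. It has the asserted form and does not depend on the representation. Moreover,
\[
 kh_\theta(I)=\min\{D(I),ck\},\qquad I\subseteq N .
\]
Over an infinite field, a generic linear map to a space of dimension $ck$ sends subspaces that represent $D$ to subspaces that represent this minimum. This proves (i).

\emph{Flat distributions.} By Lemma~\ref{L:lower}(i), the values of $h_\theta$ can be read from a code as above. Write $\omega=1$ in $\cK$ and $\omega=\ell$ in $\cL$. The following values are needed; none is affected by the truncation.
\begin{itemize}
\item For an edge $uv$, each of $u,v,uv$ has rank $\omega$. Any two of them, and all three, have rank $2\omega$.
\item Let $uvw$ be a face or a cycle $\Delta_\gamma$. The set $\{u,uv,vw\}$ has rank $3\omega$, also after adding $wu$. The three edges have rank $2\omega$ for a face and $3-\theta_\gamma$ for~$\Delta_\gamma$.
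\item Let $i$ be a vertex or an edge of $\cY^\ep$, with the copies $i_j$ in $\cY^\ep_j$. The sets $\{i\}$, $\{i_1,\dots,i_\ell\}$ and their union have rank $\ell$.
\end{itemize}

Let $C$ be the support of a flat distribution with the entropy function $(\log q)\,h_\theta$. For $I\subseteq J$, each element of the projection $C_I$ has exactly $q^{h_\theta(J)-h_\theta(I)}$ extensions in $C_J$. Fix $o\in C$. By the first item, the rule
\[
 \xi_v=\phi_{uv}(\xi_u)\iff\xi_{uv}=o_{uv},\qquad\xi\in C,
\]
defines bijections $\phi_{uv}=\phi_{vu}^{-1}\colon C_u\to C_v$. They map $o_u$ to $o_v$.

Let $uvw$ be as in the second item. Every element of $C_u$ extends to some $\xi\in C$ that agrees with $o$ on $uv$ and $vw$. The element is fixed by $\phi_{wu}\phi_{vw}\phi_{uv}$ if and only if $\xi$ also agrees with $o$ on $wu$. The fixed points are thus the values at $u$ that are compatible with $o$ on the three edges. Their number is $q^\omega=|C_u|$ for a face and $q^{\theta_\gamma}$ for $\Delta_\gamma$.

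Hence, the bijections form connections on $\cK$ and $\cL$. The holonomy on $\cK$ is an action of $\Gamma$ on $q$ points. It has a common fixed point, given by $o$, and the required numbers of fixed points of $z$ and $z'$.

By the third item, $C_v$ is identified with $\prod_jC_{v_j}$ for each vertex $v$ of $\cY^\ep$. Also, a word agrees with $o$ on an edge of $\cY^\ep$ if and only if it does so on all copies of the edge. The connection on $\cY^\ep$ is therefore the product of those on $\cY^\ep_j$, and its holonomy is isomorphic to the action through $\sigma^\ep$. Both ends have the holonomy of $\cL=\cY\times[0,1]$, so the action of $\Gamma$ is balanced. This proves (ii).
\end{proof}

\section{Thresholds}\label{S:thr}

The mapping $\theta\mapsto h_\theta$ is piecewise affine with finitely many breakpoints, all rational. It is therefore affine between some rational numbers $\theta_0<\alpha<\theta_1$ in $[0,1]$. Let $k$ be their common denominator, and put
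\[
 f_0=kh_{\theta_0},\qquad f_1=kh_{\theta_1},\qquad\beta=\frac{\alpha-\theta_0}{\theta_1-\alpha}.
\]
The number $\beta$ is positive and not computable. For positive integers $a,b$,
\begin{equation}\label{E:ab}
 af_0+bf_1=k(a+b)\,h_\theta\quad\text{where}\quad\theta=\frac{a\theta_0+b\theta_1}{a+b},
\end{equation}
and $\theta<\alpha$ is equivalent to $b/a<\beta$.

By Lemmas~\ref{L:lower}(i) and~\ref{L:complex}(i), $f_0$ and $f_1$ are integer polymatroids that are linear over $\Q$. By reduction, they are linear over $\F_p$ for all primes $p$ above some constant $p_0\ge4$. The same then holds for $af_0+bf_1$. Let
\[
 M_{a,b}=M(af_0+bf_1).
\]
The quantoid of this matroid is the free expansion of $2af_0^\circ+2bf_1^\circ$.

\begin{theorem}\label{T:qubits}
For all positive integers $a,b$, the matroid $M_{a,b}$ is connected, selfdual and representable over $\Q$. If $b/a<\beta$, it has an ideal stabilizer scheme on qubits. If $b/a>\beta$, it has no ideal scheme of even dimension.
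\end{theorem}

\begin{proof}
The first assertion follows from Section~\ref{S:triple}, using Lemma~\ref{L:linear} over $\Q$.

Let $b/a<\beta$. By \eqref{E:ab} and Lemmas~\ref{L:lower}(ii) and~\ref{L:complex}(i), a positive integer multiple of $af_0+bf_1$ is linear over $\overline{\F}_2$. It is then linear over arbitrarily large finite fields of characteristic two, and Lemmas~\ref{L:linear} and~\ref{L:css} provide the scheme.

Conversely, let an ideal scheme have even dimension $d$. By Lemma~\ref{L:classical}, a flat distribution has the entropy function $(\log q)\,h_\theta$ with $q=d^{2k(a+b)}$. Lemma~\ref{L:complex}(ii) gives a $\theta$-action on $q$ points, and $\theta<\alpha$ by Lemma~\ref{L:upper}.
\end{proof}

The restriction to even dimensions is removed with the help of the Fano matroid $(F,r_F)$. By \cite{M99}, it has representations by partitions only in degrees that are powers of two. In the present terms, if $(\log q)\,r_F$ is the entropy function of a flat distribution, then $q$ is a power of two.

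\begin{theorem}\label{T:main}
There exist entropic integer polyquantoids $e_0,e_1$ on a common ground set with the following property. For all positive integers $a,b$, the free expansion of the entropic polyquantoid $ae_0+be_1$ is the quantoid of a connected selfdual matroid $M'_{a,b}$, and these assertions are equivalent:

(i) $b/a<\beta$,

(ii) $M'_{a,b}$ has an ideal stabilizer scheme on qubits,

(iii) $M'_{a,b}$ has an ideal scheme,

(iv) some positive multiple of the free expansion is entropic.
\end{theorem}

\begin{proof}
On the disjoint union of $N$, $F$ and one more element $\diamond$, define polymatroids $\tilde f_0,\tilde f_1$ by
\[
 \tilde f_\ep(I)=f_\ep(I\cap N)+r_F(I\cap F)+1,\qquad I\ne\emptyset .
\]
It is first shown that they are entropic. Fix a prime $p>p_0$ and put $\pi=1/\log p$, so that $\pi\le\frac12$. Let $H(\pi)$ be the binary entropy. When $1-\pi$ is split into two masses, the entropy of the resulting three-point distribution varies continuously from $H(\pi)\le1$ to $H(\pi)+1-\pi\ge1$. Thus, some random variable $\zeta$ has entropy one and takes a value $\zeta_0$ with probability $\pi$.

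Let $\xi$ be uniform on a code over $\F_p$ that represents $f_\ep$. Let $\eta$ be uniform on a binary code that represents $r_F$. Take $\zeta,\xi,\eta$ independent. Every element of the ground set receives $\zeta$. In addition, $j\in F$ receives $\eta_j$, and $i\in N$ receives $\xi_i$ if $\zeta=\zeta_0$ and nothing more otherwise. The entropy function is $\tilde f_\ep$ because $\pi\log p=1$.

Hence, $e_\ep=2\tilde f_\ep^{\,\circ}$ and $ae_0+be_1$ are entropic, by taking tensor products. Let $h=a\tilde f_0+b\tilde f_1$ and $M'_{a,b}=M(h)$. The quantoid of this matroid is the free expansion of $ae_0+be_1$.

The Fano matroid and the function equal to one on the nonempty sets are linear over $\F_2$. Therefore, (i) implies (ii) as in Theorem~\ref{T:qubits}. Clearly, (ii) implies (iii), which is equivalent to (iv) by Lemma~\ref{L:flat}.

Let an ideal scheme have dimension $d$. By Lemma~\ref{L:classical}, a flat distribution has the entropy function $(2\log d)\,h$. Condition it on a value of the coordinate $\diamond$. The result is flat and has the entropy function
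\[
 I\mapsto(2\log d)\big[(af_0+bf_1)(I\cap N)+(a+b)\,r_F(I\cap F)\big].
\]
The marginal on $F$ shows that $d$ is a power of two. By \eqref{E:ab} and Lemma~\ref{L:complex}(ii), the marginal on $N$ gives a $\theta$-action on an even number of points. Then (i) follows from Lemma~\ref{L:upper}.
\end{proof}

By Theorem~\ref{T:limit}, all quantoids in Theorem~\ref{T:main} are almost entropic. Those that have no entropic positive multiple thus satisfy every unconstrained linear inequality valid for von Neumann entropy.

A matroid is \emph{$n$-partite} if its ground set splits into at most $n$ classes such that each permutation within a class is an automorphism. The sets $\psi(i)$ are such classes in $M(h)$.

\begin{corollary}\label{C:undec}
There is a constant $n$ such that no algorithm decides whether a given $n$-partite connected selfdual matroid has an ideal scheme, even if its quantoid is known to be almost entropic. Likewise, no algorithm decides whether such a matroid has an ideal scheme on qubits, even if it is known to be representable over $\Q$.
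\end{corollary}

\begin{proof}
The rank functions of $M'_{a,b}$ and $M_{a,b}$ are computable from $a$ and $b$, and their numbers of classes are fixed. Either algorithm would compare $\beta$ with every positive rational number, and thus compute $\beta$.
\end{proof}

The last assertion compares ideal schemes with those that spend one more qubit on each share.

\begin{corollary}\label{C:size}
Let $n_{a,b}$ be the number of elements of $M_{a,b}$, and let any of them be the dealer.

(i) For all positive integers $a,b$ and all integers $j\ge\max\{n_{a,b},\log p_0\}$, a secret of $j$ qubits can be shared for $M_{a,b}$ with shares of $j+1$ qubits, with exact recovery and secrecy.

(ii) For every computable function $B$ there exist $a,b$ such that $M_{a,b}$ has ideal schemes on qubits, but each of them has more than $B(n_{a,b})$ qubits per share.
\end{corollary}

\begin{proof}
(i) Take a prime $p$ with $2^j<p<2^{j+1}$. By Lemmas~\ref{L:linear} and~\ref{L:css}, an ideal scheme of dimension $p$ exists. It defines an isometric encoding of $\mathbb C^p$ with exact recovery and secrecy. Restrict the secret to a subspace of dimension $2^j$, and embed each share into $j+1$ qubits.

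(ii) By Lemma~\ref{L:flat}, an ideal scheme of dimension $d$ exists if and only if some unit vector of $(\mathbb C^d)^{\otimes n_{a,b}}$ satisfies $\rho_I^2=d^{|I|-2r(I)}\rho_I$ for all $I$. For a given $d$, this is a system of real polynomial equations with rational coefficients, and its solvability is decidable by Tarski's theorem. If (ii) failed for $B$, testing $d=2,4,\dots,2^{B(n_{a,b})}$ would decide whether $b/a<\beta$.
\end{proof}

\begin{remark}\label{R:classical}
The proof of Theorem~\ref{T:main} also shows that the free expansion of the polymatroid $a\tilde f_0+b\tilde f_1$ is representable by partitions if and only if $b/a<\beta$. In one direction, vectors are chosen as in Lemma~\ref{L:linear}. In the other, merging the coordinates in each $\psi(i)$ replaces Lemma~\ref{L:classical}. Classical ideal sharing is thus undecidable for a fixed number of classes as well.
\end{remark}

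\section{Discussion}\label{S:disc}

Sarvepalli and Raussendorf \cite{SR} constructed ideal quantum schemes from selfdual matroids representable over finite fields. Lemma~\ref{L:css} is the vector form of their construction. The necessity of a selfdual matroid is \cite[Theorem~3]{M12}. Corollary~\ref{C:undec} shows that no decidable condition between these two is both necessary and sufficient.

The closest quantum result is due to Song and Cao \cite{SC}. They proved that the binary affine cube has ideal schemes exactly in the dimensions that are powers of two, and the real affine cube exactly in the odd dimensions. A rational selfdual matroid without ideal schemes on qubits was thus known. The new point of Theorem~\ref{T:qubits} is that this phenomenon cannot be recognized.

The first part of Lemma~\ref{L:flat}, including the use of Lehman's theorem, follows their argument for the two cubes. They also relate stabilizer entropies to selfdual linear polymatroids. Extracting classical variables from vanishing conditional mutual informations goes back to \cite{HJPW,LW}, and Lemma~\ref{L:classical} is a version of this for flat states.

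Theorem~\ref{T:limit} is the quantum analogue of \cite[Theorem~4]{M07}. No novelty is claimed for its method. The second moment estimate is that of decoupling \cite{ADHW}, and the minimum in the definition of $e_\psi$ has the form of the entropy formula for random tensor networks with a bulk state \cite{HNQ}.

In the classical setting, K\"uhne and Yashfe \cite{KY} proved that entropic matroids cannot be recognized, and Li \cite{Li} independently proved the undecidability of conditional independence implication. Reduction from the word problem for finite groups is their idea. The encoding of edges by differences in Section~\ref{S:complex} comes from Dowling geometries and gain graphs \cite{Zas}, as in \cite{KY}.

Yashfe \cite{Ya} proved that almost entropic matroids cannot be recognized, with a varying ground set. For a fixed number of variables, undecidability was recently obtained for linear information and rank inequalities \cite{Bag1}, see also \cite{Bag2}, and for feasibility problems over entropy and rank cones \cite{Univ}. The present thresholds are of a different kind, since they lie on segments contained in the closed entropy cones. They are detected by the parity argument of Lemma~\ref{L:upper}.

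Generic representations of free expansions are classical \cite{Lov} and underlie the theory of ideal multipartite sharing in \cite{FMP}, where the tripartite case is characterized. By Remark~\ref{R:classical}, no decidable characterization exists once the number of classes is large enough. Conflicting characteristics were used to separate ideal from nearly ideal sharing in \cite{M07,BL}. The number $\alpha$ is modelled on Chaitin's halting probability.

The ground sets constructed here are large, and their sizes were not estimated. The least number of classes for which Corollary~\ref{C:undec} holds remains open. The lower bounds concern exact schemes only.

\end{document}
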